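# Sample-Dependent Participation in Asynchronous Federated Learning: The Minimax Cost of Delay, Compression, and Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**—In asynchronous federated learning (FL), clients compute continuously and upload compressed messages when they are available. Convergence guarantees usually bound every delay, or treat participation as independent of the training samples. We determine the round complexity of smooth non-convex FL when neither condition holds. Suppose that the delays have $p$-th moment at most $\tau^p$, with $p\ge1$, and that uploads pass through a $\gamma$-contraction. Let $A=L\Delta\sigma^2/(K\epsilon^4)$ be the statistical cost for a single client and $B=L\Delta\tau/(\gamma\epsilon^2)$ the communication cost. For small $\epsilon$ and every number $n$ of clients, the minimax number of rounds is

$$\Theta_p\Big(\frac An+A^{\frac1{p+1}}B^{\frac p{p+1}}+B\Big).$$

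The middle term does not decrease with $n$. Under a mean-delay bound it has order $\epsilon^{-3}$, whereas independent participation costs only $\tilde O(\epsilon^{-2})$ beyond $A/n$. The lower bound holds for all randomized algorithms, even with IID data and almost all clients present in each round. One algorithm attains the rate for every $p$ without knowing the delay, the noise level, or the data heterogeneity. Heterogeneity contributes only an additive start-up cost.

## I. Introduction

Federated learning [1] trains a shared model on data held by many clients. Two devices reduce its communication cost. Biased compression shortens the uploads, and error feedback (EF) [2] repairs the resulting error. Asynchronous aggregation [3] lets the server proceed without waiting for slow clients.

Yang, Hou and Wu [4] ask how compression, delay and data heterogeneity interact when these devices are combined. In their framework, clients keep computing while absent, and their participation times are random variables with no uniformity requirement. Their bounds place the delay in a term of order $1/T$, under step sizes that depend on the maximum delay. Several averages of the delay also appear in their analysis.

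A guarantee that depends only on an average delay is preferable, since one long absence can make the maximum enormous. Such guarantees are known when timing is independent of the gradient noise. That independence can fail. An unusual batch can trigger extra processing on a device, and the activity that generates a client's data can also determine its availability. The missing gradients are then a selected sample.

We find the exact cost of this selection under the smoothness and variance assumptions of [4]. Our contributions are as follows.

(1) We prove that every algorithm needs $\Omega(A^{1/(p+1)}B^{p/(p+1)})$ rounds. For example, with IID data, no compression and mean delay at most $2$, every algorithm needs $\Omega(L\Delta\sigma/(\sqrt K\epsilon^3))$ rounds, however many clients there are. In the hard instance, a client's participation depends only on the clock and its own samples.

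(2) We give an algorithm, AsynFLC-SR, that matches this bound without logarithmic factors. Its guarantee allows participation to be chosen by an adversary who sees all past samples, models and messages.

(3) We show that the new term requires both dependence and unbounded delays. If participation is independent of the samples, or if all delays are bounded, the cost beyond $A/n$ falls to $\tilde O(\epsilon^{-2})$.

## II. Related Work

### A. Convergence Analysis of Asynchronous FL

Our protocol contains the three methods of [4], which build on asynchronous local SGD with compression [5]. For asynchronous SGD, the maximum delay can be replaced by an average delay or by the number of workers [6]–[8]. Gu et al. [9] handle unavailable clients by reusing their last updates, an idea that we also use. Optimal time complexities are known for arbitrary worker speeds [10], [11]. The treatment of random speeds in [10] assumes that they are independent of the other sources of randomness.

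The closest works in motivation are those of Alistarh et al. [12], who analyze shared-memory SGD against an adaptive scheduler, and Dahan et al. [13], who analyze momentum methods under data-dependent delays. To our knowledge, matching bounds in terms of delay moments have not been obtained for sample-dependent participation, even without compression.

### B. Gradient Compression and EF

Stich and Karimireddy [14] treat delay and compression within one EF framework. Li and Li [15] study EF under partial participation. Bounds for distributed EF often contain a $T^{-2/3}$ term, which postpones the linear speedup until $T$ has order $n^3$; see [16, Table 1]. Huang et al. [16] remove that term under full participation. They also prove a lower bound of order $A/n+L\Delta/(\gamma\epsilon^2)$ for zero-respecting algorithms. We show that a $T^{-2/3}$ term becomes unavoidable under sample-dependent participation with bounded mean delay.

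Our algorithm combines compression of differences from EF21 [17], repeated compression of a fixed vector from [16], and normalized steps analyzed as in [18].

### C. Lower Bounds and Missing Data

We use the chain function and random rotation of Carmon et al. [19], the rare informative samples and smooth gates of Arjevani et al. [20], and the alternating split of Arjevani and Shamir [21]. The new ingredient is a participation process that hides informed clients at a small cost in delay.

In statistical terms, the gradients are missing not at random [22]. Deleting a fraction $q$ of a population can move its mean by about $\sqrt q$ standard deviations, a basic fact of robust estimation [23].

## III. Asynchronous FL Framework

We minimize

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),\qquad x\in\mathbb R^d,$$

from a common initial point $x_0$.

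### A. The Protocol

Each round $t=1,\dots,T$ has four steps.

1. Every client evaluates $K$ stochastic gradients at points of its choice, using fresh independent samples.
2. A set $S_t\subseteq[n]$ of participants is determined.
3. Each participant chooses a vector $v$, evaluates $\mathcal C(v)$ once, and sends either $\mathcal C(v)$ or $0$.
4. The server sends arbitrary messages to the participants.

After round $T$, the server outputs $\hat x$. An algorithm is any measurable, possibly randomized, choice of queries, messages and output. There is no restriction on memory or arithmetic.

**Definition 1 (Flexible Participation).** The set $S_t$ may depend on everything that has happened up to step 2 of round $t$, and on additional independent randomness.

**Definition 2 (Asynchronous Delay).** With $S_0=[n]$, the delay of client $i$ in round $t$ is

$$\tau_t^i=t-\max\{s<t:i\in S_s\}.$$

Full participation gives $\tau_t^i=1$.

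**Definition 3 (Biased Compressor).** The compressor is a $\gamma$-contraction, with $\gamma\in(0,1]$, if

$$\mathbb E\|v-\mathcal C(v)\|^2\le(1-\gamma)\|v\|^2.$$

The expectation is conditional on the history, including $S_t$ and the inputs of round $t$. Calls in the same round may share randomness.

### B. AsynFLC-SR

Our method uses successive refinement (SR). Client $i$ holds a *target* $y_i$, which is a minibatch gradient, and the sum $g_i$ of its past messages. Each upload moves $g_i$ toward $y_i$. The server stores only its model and $g=\frac1n\sum_i g_i$.

Time is divided into epochs. A *job* is a run of epochs in which a client keeps the same target. A job ends only after enough uploads have occurred, which prevents a slow client from accumulating unsent noise.

**Algorithm 1 (AsynFLC-SR).** The inputs are $T$, an integer $J\ge1$ and a step length $\eta$. Set $\ell=\lfloor T/(3J)\rfloor$ and $m=\lceil2/\gamma\rceil$. Initially $x^0=x^1=x_0$ and $y_i=g_i=g=0$. Each client's sampling point is $w_i=x_0$.

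*Whenever client $i$ participates,* it computes $c=\mathcal C(y_i-g_i)$. If $\|y_i-g_i-c\|>\|y_i-g_i\|$, it replaces $c$ by $0$. It sends $c$ and adds $c$ to $g_i$. The server adds $c/n$ to $g$ and returns its current model.

1. **Epoch $0$** lasts $\ell$ rounds. Each client averages $K\ell$ stochastic gradients at $x_0$ and then makes this average its target.
2. **The warm-up** lasts $T-(J+1)\ell$ rounds, during which the targets stay fixed. At its end, each client starts its first job with the same target.
3. **Each epoch $j=1,\dots,J$** lasts $\ell$ rounds, during which the server's model is $x^j$. Each client averages $K\ell$ new stochastic gradients at $w_i$. At the end of the epoch:
   - The server sets $x^{j+1}=x^j-\eta g/\|g\|$, with no move if $g=0$.
   - Each client that has made at least $m$ uploads in its current job completes that job. It sets $y_i$ to this epoch's average, sets $w_i=x^j$, and starts a new job.
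4. The output is uniform on $\{x^1,\dots,x^J\}$.

A client that completes a job in epoch $j$ has participated in that epoch, so it knows $x^j$.

## IV. Convergence Analysis

### A. Assumptions and Definitions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Bounded Variance).** The stochastic gradients are unbiased. For all $i$ and $x$,

$$\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2.$$

**Assumption 3 (Delay Moment).** For some $p\ge1$ and $\tau\ge2$,

$$\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\mathbb E(\tau_t^i)^p\le\tau^p.$$

The goal is $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, where $\epsilon^2\le L\Delta$. We write

$$A=\frac{L\Delta\sigma^2}{K\epsilon^4},\qquad B=\frac{L\Delta\tau}{\gamma\epsilon^2},\qquad W=\frac\tau\gamma\Big(\frac{\sigma_g^2}{\epsilon^2}\Big)^{1/p}.$$

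In the statements below, $c$ and $C$ denote positive universal constants.

### B. Convergence Analysis of AsynFLC-SR

The proofs are in Appendix A.

**Theorem 1 (Convergence of AsynFLC-SR).** Suppose that Assumptions 1–3 hold. If $\ell\ge36p\tau/\gamma$ and $\eta=\sqrt{\Delta/(33LJ)}$, then

$$
\begin{aligned}
\mathbb E\|\nabla f(\hat x)\|\le{}&12\sqrt{\frac{L\Delta}J}+\frac{2\sigma}{\sqrt{nK\ell}}+\frac{50\sigma}{\sqrt{K\ell}}\Big(\frac{6p\tau}{\gamma\ell}\Big)^{p/2}\\
&+4\sqrt{\sigma_g^2+2L\Delta}\,\Big(\frac{6p\tau}{\gamma T}\Big)^{p/2}.
\end{aligned}\tag{1}
$$

**Corollary 1.** With $J=\lceil48^2L\Delta/\epsilon^2\rceil$ and the above $\eta$, the algorithm reaches accuracy $\epsilon$ whenever

$$T\ge C\Big[\frac An+p\Big(A^{\frac1{p+1}}B^{\frac p{p+1}}+B+W\Big)\Big].\tag{2}$$

**Remark 1.** Given $T$, the parameters do not depend on $p$, $\tau$, $\sigma$ or $\sigma_g$. One run therefore satisfies (2) for every moment bound that holds. If all delays are at most $\tau$, we may take $p=\log(e+(\sigma^2/K+\sigma_g^2)/\epsilon^2)$. The requirement becomes $T\ge C(A/n+pB)$.

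### C. Lower Bound for All Algorithms

The proofs are in Appendix B.

**Theorem 2 (Lower Bound).** Let $\epsilon^2\le cL\Delta$. Suppose that at least one of the following holds:

- **(a)** $T\le cA/n$.
- **(b)** $A\ge C2^pB$ and $T\le cA^{1/(p+1)}B^{p/(p+1)}$.
- **(c)** $n\ge2$, $\sigma_g\ge C\epsilon$ and $T\le cB$.
- **(d)** $\sigma_g\ge C\epsilon$ and $T\le c(\tau/\gamma)\min\{n,\sigma_g^2/\epsilon^2\}^{1/p}$.

Then for every algorithm there are a dimension, losses, a $\gamma$-contraction and a participation process satisfying Assumptions 1–3 such that $\mathbb E\|\nabla f(\hat x)\|>\epsilon$.

In (a) and (b), all clients have the same loss and data distribution. In (b), each client's participation can be taken to depend only on the clock and its own samples. Alternatively, the process can be chosen to satisfy Assumption 3 on every sample path.

Part (b) is the main result. Parts (a) and (c) adapt known arguments [16], [20], and (d) is a two-point argument.

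**Corollary 2 (Minimax Round Complexity).** Let $\epsilon^2\le cL\Delta$. Up to a factor $O(p)$, the number of rounds that is necessary and sufficient is

$$\frac An+A^{\frac1{p+1}}B^{\frac p{p+1}}+B+W\tag{3}$$

in each of the following cases:

1. $\sigma>0$, and $\epsilon$ is below a threshold that does not depend on $n$. Any $n\ge1$ and $\sigma_g\ge0$ are allowed.
2. $n\ge2$ and $C^2\epsilon^2\le\sigma_g^2\le\max\{L\Delta,n\epsilon^2\}$.

For a mean-delay bound, (3) reads

$$\frac{L\Delta\sigma^2}{nK\epsilon^4}+\frac{L\Delta\sigma}{\epsilon^3}\sqrt{\frac{\tau}{\gamma K}}+\frac{\tau(L\Delta+\sigma_g^2)}{\gamma\epsilon^2}.$$

**Interaction between delay, compression and noise.** The following heuristic explains the exponent. To silence a client for $\ell$ rounds, it suffices to allow it about $1/\gamma$ uploads. This creates delays of order $\gamma\ell$, so Assumption 3 permits silencing a fraction $q\approx(\tau/(\gamma\ell))^p$ of the clients. Choosing them after seeing their samples shifts the average gradient by $\sqrt q\,\sigma/\sqrt{K\ell}$, whatever $n$ is. Setting this shift equal to $\epsilon$ and taking $L\Delta/\epsilon^2$ epochs gives the second term of (3).

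**Limit of the linear speedup.** In case 1, additional clients help only until

$$n\asymp_p\Big(\frac AB\Big)^{\frac p{p+1}}=\Big(\frac{\gamma\sigma^2}{K\tau\epsilon^2}\Big)^{\frac p{p+1}}.$$

Equivalently, the term $A/n$ dominates the selection term once $T$ has order $(L\Delta K/\sigma^2)(\tau/\gamma)^2n^{1+2/p}$. At $p=1$, the $n^3$ transient familiar from EF analyses is necessary for every algorithm.

**Impact of data heterogeneity.** Heterogeneity enters only through $W$, the cost of hearing from enough clients once. It does not multiply the number of optimization steps. The proof of Theorem 1 uses the bound $\sigma_g$ only at $x_0$.

### D. Convergence Analysis under Independent Participation

The proof is in Appendix C.

**Theorem 3 (Independent Participation).** Suppose that Assumptions 1–3 hold with $p=1$, and that the sequence $(S_t)$ is independent of the samples and of the compressor's randomness. Let $\kappa=2+\log(1+\sigma^2/(K\epsilon^2))$. A variant of Algorithm 1 reaches accuracy $\epsilon$ whenever

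$$T\ge C\Big[\frac An+\kappa B+\frac\tau\gamma\cdot\frac{\sigma_g^2+\sigma^2/K}{\epsilon^2}\Big].$$

**Comparison of participation models.** Table I summarizes the results as $\epsilon\to0$, uniformly in $n$.

*Table I. The term added to $A/n$ in the round complexity.*

| Participation | Delay condition | Additional term | Reference |
|---|---|---|---|
| Full | No delay | $\tilde O(\epsilon^{-2})$ | [16] |
| Sample-dependent | Bounded maximum | $\tilde O(\epsilon^{-2})$ | Remark 1 |
| Independent | Bounded mean | $\tilde O(\epsilon^{-2})$ | Theorem 3 |
| Sample-dependent | Bounded $p$-th moment | $\Theta(\epsilon^{-2-2/(p+1)})$ | Corollary 2 |
| Sample-dependent | Bounded mean | $\Theta(\epsilon^{-3})$ | Corollary 2 |

**Scope.** The dependence on $\gamma$ is a worst case over Definition 3. As in [16], the hard compressor shares randomness across clients, and a particular compressor may do better. For $\gamma=1$ the hard compressor is the identity. The lower bounds also apply to $\mathbb E\|\nabla f(\hat x)\|^2$, by Jensen's inequality. The upper bounds are proved for the first moment only.

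## V. Conclusion

We determined the minimax round complexity of non-convex asynchronous FL with biased compression when participation can depend on the samples. A bound on the $p$-th delay moment leaves a selection bias that averaging over clients cannot remove. Its cost is a weighted geometric mean of the statistical and communication costs. The sharp rates for convex losses, for light-tailed noise, and for compressors that are independent across clients are not settled here.

## Appendix A. Proofs of Theorem 1 and Corollary 1

**Lemma 1.** Suppose that a client participates $u$ times in an interval of $h$ rounds. Let $\mu$ be the average of $(\tau_t^i)^p$ over the interval. Then

$$\Big(\frac h{2(u+1)}\Big)^p\le\mu,\qquad e^{-\gamma u}\le\Big(\frac{2p}{\gamma h}\Big)^p\mu.$$

*Proof.* Cut the interval after each participation. This gives at most $u+1$ pieces, and the $r$-th round of a piece has delay at least $r$. The delays therefore sum to at least $h^2/(2(u+1))$. Jensen's inequality gives the first claim.

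For the second, put $x=\gamma(u+1)$. Since $x^pe^{-x}\le(p/e)^p$, we have $e^{-\gamma u}\le e^{1-x}\le(p/x)^p$. Now apply the first claim. ∎

For an upload with input $v$ and transmitted message $c$, define the *ratio* $r=\|v-c\|/\|v\|$, with $r=0$ if $v=0$. The upload rule ensures $r\le1$.

**Lemma 2.** Consider a job or the warm-up of one client. Let $U$ be its number of uploads and $\Pi$ the product of their ratios. Conditionally on the history at its start,

$$\mathbb E[\Pi^2e^{\gamma U}]\le1.$$

*Proof.* Participation is decided before the compressor is called. Each factor $r^2e^\gamma$ thus has conditional mean at most $(1-\gamma)e^\gamma\le1$. The running product is a nonnegative supermartingale, and the start and end are bounded stopping times. ∎

### Step 1: Jobs are short on average

We suppress the client index when possible. Job $k\ge1$ covers epochs $j_k,\dots,j_{k+1}-1$ and has length $N_k=j_{k+1}-j_k$. The last job is cut off at epoch $J$. Set $j_0=j_1=1$ and $N_0=0$. Let $U_k,\Pi_k$ be as in Lemma 2, with index $0$ for the warm-up.

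For an array indexed by clients and their jobs $k\ge1$, define

$$\|a\|_*^2=\frac1{nJ}\,\mathbb E\sum_{i}\sum_k a_{ik}^2.$$

This is an $L^2$ norm. Each client has at most $J$ jobs, so $\|1\|_*\le1$.

Let $b_k=\ell^{-1}\sum_{t\in\text{job }k}(\tau_t^i)^p$. The first $N_k-1$ epochs of the job contain at most $m-1$ uploads. Applying Lemma 1 to these epochs, and then to the whole job, gives

$$(N_k-1)^2\le(N_k-1)^{p+1}\le\Big(\frac{2m}\ell\Big)^pb_k,\qquad e^{-\gamma U_k}\le\Big(\frac{2p}{\gamma\ell}\Big)^pb_k.\tag{4}$$

Since $T\le6J\ell$, Assumption 3 yields $\frac1{nJ}\mathbb E\sum_{i,k}b_{ik}\le6\tau^p$. Also $m\le3/\gamma$. Put $q=6(6p\tau/(\gamma\ell))^p$, which is at most $1$ by the hypothesis on $\ell$. Then

$$\|N-1\|_*^2\le q,\qquad\|e^{-\gamma U/2}\|_*^2\le q,\qquad\|N\|_*\le2.\tag{5}$$

The last bound uses $N^2\le1+3(N-1)^2$ for positive integers $N$.

### Step 2: The targets change little

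Let $\zeta_i^j$ be the noise in client $i$'s minibatch average in epoch $j$, and set $\bar\sigma=\sigma/\sqrt{K\ell}$. Sampling points are fixed at the start of each epoch, and every client completes its batch. Hence

$$\mathbb E\|\zeta_i^j\|^2\le\bar\sigma^2,\qquad\mathbb E\Big\|\frac1n\sum_i\zeta_i^j\Big\|^2\le\frac{\bar\sigma^2}n.\tag{6}$$

The target of job $k$ is

$$y_k=\nabla f_i(x^{j_{k-1}-1})+\zeta_i^{j_k-1}.\tag{7}$$

Put $Z_k=\|\zeta_i^{j_k-1}\|$. The index $j_k$ can depend on the noise. However, different jobs use different epochs, so $\sum_kZ_k^2\le\sum_{j=0}^{J-1}\|\zeta_i^j\|^2$ on every sample path. Thus $\|Z\|_*\le\bar\sigma$.

Define $\Lambda_i=\Pi_0\|\nabla f_i(x_0)\|$ and

$$D_1=Z_1,\qquad D_{k+1}=\Pi_kD_k+\|y_{k+1}-y_k\|.$$

All ratios are at most $1$. By induction, $\|y_k-g_i\|\le\Lambda_i+D_k$ throughout job $k$. At the end of the job the bound improves to $\Lambda_i+\Pi_kD_k$.

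The number $D_k$ is known when job $k$ starts. Lemma 2 therefore gives

$$\|\Pi e^{\gamma U/2}D\|_*\le\|D\|_*.\tag{8}$$

A job with a successor has $\gamma U_k\ge2$. By (7), $\|y_{k+1}-y_k\|\le L\eta N_{k-1}+Z_k+Z_{k+1}$. Minkowski's inequality and (8) now give

$$\|D\|_*\le e^{-1}\|D\|_*+L\eta\|N\|_*+2\bar\sigma.$$

All these norms are finite, so

$$\|D\|_*\le4(\bar\sigma+L\eta).\tag{9}$$

The warm-up has at least $T/3$ rounds. Lemma 1 gives

$$\frac1n\sum_i\mathbb Ee^{-\gamma U_{i0}}\le3\Big(\frac{6p\tau}{\gamma T}\Big)^p.$$

Also $\frac1n\sum_i\|\nabla f_i(x_0)\|^2\le\sigma_g^2+2L\Delta$. Lemma 2 and Cauchy–Schwarz imply

$$\bar\Lambda:=\frac1n\sum_i\mathbb E\Lambda_i\le\sqrt{3(\sigma_g^2+2L\Delta)}\,\Big(\frac{6p\tau}{\gamma T}\Big)^{p/2}.\tag{10}$$

### Step 3: The server's gradient error

Let $g^j$ be the server's vector at the end of epoch $j$. Using (7), we split $g^j-\nabla f(x^j)$ into three parts. We bound the expected norm of each part, averaged over $j$.

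*Transmission error.* Summed over the epochs of job $k$, the error $\|y_k-g_i\|$ is at most

$$N_k\Lambda_i+(N_k-1)D_k+\Pi_kD_k.$$

By Cauchy–Schwarz, (5), (8) and (9), this part contributes at most

$$\bar\Lambda+2\sqrt q\,\|D\|_*\le\bar\Lambda+8\bar\sigma\sqrt q+8L\eta.$$

*Stale sampling points.* During job $k$ we have $\|x^j-x^{j_{k-1}-1}\|\le\eta(N_{k-1}+N_k)$. Since $\sum_kN_k(N_{k-1}+N_k)\le2\sum_kN_k^2$, this part contributes at most $8L\eta$.

*Selected noise.* Compare the noise $\zeta_i^{j_k-1}$ in the target with the newest noise $\zeta_i^{j-1}$. By (6), the average of the latter contributes at most $\bar\sigma/\sqrt n$.

The two agree in the first epoch of a job. In the other $N_k-1$ epochs, their difference has norm at most $Z_k+\|\zeta_i^{j-1}\|$. The first summand contributes at most $\|N-1\|_*\|Z\|_*\le\bar\sigma\sqrt q$. The expected fraction of such client–epoch pairs is at most $q$, because $N_k-1\le(N_k-1)^2$. By Cauchy–Schwarz, the second summand also contributes at most $\bar\sigma\sqrt q$.

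Altogether,

$$\frac1J\sum_{j=1}^J\mathbb E\|g^j-\nabla f(x^j)\|\le\bar\Lambda+\frac{\bar\sigma}{\sqrt n}+10\bar\sigma\sqrt q+16L\eta.\tag{11}$$

### Step 4: Descent

For vectors $a,g$ we have $\langle a,g/\|g\|\rangle\ge\|a\|-2\|g-a\|$. This also holds for $g=0$ if the normalized vector is taken to be $0$. Smoothness gives

$$f(x^{j+1})\le f(x^j)-\eta\|\nabla f(x^j)\|+2\eta\|g^j-\nabla f(x^j)\|+\frac{L\eta^2}2.\tag{12}$$

Summing and using (11),

$$\mathbb E\|\nabla f(\hat x)\|\le\frac\Delta{\eta J}+33L\eta+\frac{2\bar\sigma}{\sqrt n}+20\bar\sigma\sqrt q+2\bar\Lambda.$$

Substituting $\eta$, $q$ and (10) proves Theorem 1. ∎

*Proof of Corollary 1.* The first term of (1) is at most $\epsilon/4$. The hypothesis on $\ell$ holds, and the next two terms are each at most $\epsilon/4$, if

$$\ell\ge\max\Big\{\frac{36p\tau}\gamma,\ \frac{64\sigma^2}{nK\epsilon^2},\ 1200p\Big(\frac\tau\gamma\Big)^{\frac p{p+1}}\Big(\frac{\sigma^2}{K\epsilon^2}\Big)^{\frac1{p+1}}\Big\}.$$

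The last term is at most $\epsilon/4$ if $T\ge(6p\tau/\gamma)(256(\sigma_g^2+2L\Delta)/\epsilon^2)^{1/p}$. This quantity is $O(p(W+B))$. Both requirements follow from (2). ∎

## Appendix B. Proofs of Theorem 2 and Corollary 2

### Step 1: The hard functions

Take $x_0=0$. Let $\Psi(t)=0$ for $t\le1/2$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds$. For $z\in\mathbb R^M$, with $z_0=1$, define

$$h_j(z)=\Psi(-z_{j-1})\Phi(-z_j)-\Psi(z_{j-1})\Phi(z_j),\qquad\Gamma=\sum_{j=1}^Mh_j.$$

We use the following published facts [19, Lemmas 1–3], [20, Lemma 2]:

- $\Psi$ and $\Phi$ are smooth. They and their first two derivatives are bounded.
- $\Gamma(0)-\inf\Gamma\le12M$, $\|\nabla\Gamma\|\le23\sqrt M$, and $\nabla\Gamma$ is $152$-Lipschitz.
- If $|z_M|<1$, there is an index $j$ with $|z_j|<1$ and $|\partial_j\Gamma(z)|>1$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ that is $0$ on $[-1/4,1/4]$ and $1$ outside $(-1/2,1/2)$. Set

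$$H_j(z)=h_j(z)\Big(1-\sum_{l\ge j}\theta(z_l)^2\Big)_+^3.$$

Where the inner sum is below $1$, its gradient has norm at most $2\|\theta'\|_\infty$. Its Hessian is diagonal with bounded entries. Thus $H_j$ is $C^2$, and its gradient and Hessian are bounded in norm by a universal constant.

Moreover, $H_j$ and its first two derivatives vanish outside

$$\{z:|z_{j-1}|>1/2,\ |z_l|<1/2\text{ for all }l\ge j\}.$$

These sets are disjoint for different $j$. Consequently $\sum_jc_jH_j$ also has universally bounded gradient and Hessian whenever $|c_j|\le2$.

Let $\Omega_a=\{z:|z_l|<1/4\text{ for all }l>a\}$. On $\Omega_a$ we have $h_j=H_j=0$ for $j\ge a+2$, and $H_{a+1}=h_{a+1}$. This gives the following property for arbitrary real coefficients.

**(P)** On $\Omega_a$, the function $\Gamma+\sum_jc_jH_j$ depends only on $z_1,\dots,z_{a+1}$. If $c_{a+1}=-1$, it depends only on $z_1,\dots,z_a$.

Let $V\in\mathbb R^{d\times M}$ have uniformly random orthonormal columns $v_1,\dots,v_M$. Put $R=230\sqrt M$ and $\rho(u)=u/w$, where $w=\sqrt{1+\|u\|^2/R^2}$. The Jacobian of $\rho$ is $(I-\rho\rho^\top/R^2)/w$. It has norm at most $1/w$ and is $O(1/R)$-Lipschitz.

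For a function $G$ on $\mathbb R^M$, define

$$\mathcal S[G](x)=\frac{16C_0\epsilon^2}L\Big[G(z(x))+\frac{\|u\|^2}{10}\Big],\qquad u=\frac{Lx}{4C_0\epsilon},\qquad z(x)=V^\top\rho(u).$$

By the preceding bounds, we can fix a universal $C_0\ge1$ with the following property. For $|c_j|\le2$, the function $\mathcal S[\Gamma+\sum_jc_jH_j]$ is $L$-smooth, and

$$\Big\|\nabla\mathcal S\Big[\Gamma+\sum_jc_jH_j\Big]-\nabla\mathcal S[\Gamma]\Big\|\le4C_0\epsilon.\tag{13}$$

In parts (a)–(c), the global objective is $f=\mathcal S[\Gamma]$, with $M=\lfloor L\Delta/(192C_0\epsilon^2)\rfloor$. Then $f(0)-\inf f\le\Delta$. For small $c$, we also have $M\asymp L\Delta/\epsilon^2$.

**Lemma 3** (following [19]). If $|z_M(x)|<1$, then $\|\nabla f(x)\|>2\epsilon$.

*Proof.* It suffices to show that the gradient in $u$ of $\Gamma(V^\top\rho(u))+\|u\|^2/10$ has norm above $1/2$.

If $\|u\|\ge R/2$, its norm is at least $R/10-(2/\sqrt5)23\sqrt M>1/2$.

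Otherwise $w\le\sqrt5/2$. Choose $j$ with $|z_j|<1$ and $|\partial_j\Gamma|>1$. The component along $v_j$ is

$$\frac1w\Big(\partial_j\Gamma-\frac{z_j\langle z,\nabla\Gamma\rangle}{R^2}\Big)+\frac{wz_j}5.$$

Since $|\langle z,\nabla\Gamma\rangle|\le R^2/20$, its magnitude is at least $\frac2{\sqrt5}\cdot\frac{19}{20}-\frac{\sqrt5}{10}>\frac12$. ∎

### Step 2: Reduction for arbitrary algorithms

We use the compressor $\mathcal C(v)=\beta_tv$. The variables $\beta_t$ are independent Bernoulli$(\gamma)$ coins, common to all clients. This is a $\gamma$-contraction. Call round $t$ *open* if $\beta_t=1$. In every other round, the server receives only zeros.

In all our instances, the samples are independent of $V$, and participation is a function of the samples and the clock. We order the queries of a round in any way consistent with each client's own order.

A *level assignment* gives the server and each client a nondecreasing, nonnegative integer level. The levels are determined by the samples and coins, and they obey two rules:

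1. Suppose that a query takes a client from level $a$ to level $a'$, and that its sample loss is $\mathcal S[G]$. Then on $\Omega_a$ the function $G$ depends only on $z_1,\dots,z_{a'}$.
2. After a download or an open upload, the receiver's level is at least the level the sender had when sending.

Levels above $M$ are treated as $M$ when they index coordinates.

**Lemma 4.** Suppose that the server's final level $\lambda_T$ satisfies $\mathbb E\lambda_T\le M/4$. If $d$ is sufficiently large, every algorithm has $\|\nabla f(\hat x)\|>2\epsilon$ with probability at least $5/8$.

*Proof.* Condition on the samples, the coins and the algorithm's random seed. This fixes all levels and the participation sequence. Consider a modified run in which each query replaces $G(z)$ by $G(z_1,\dots,z_{a'},0,\dots,0)$.

By induction, everything known to a party of level $a$ in the modified run is a function of $v_1,\dots,v_a$. Given these columns, each $v_j$ with $j>a$ is uniform on the unit sphere of their orthogonal complement. Since $\|\rho\|\le R$, any point $x$ chosen by that party satisfies

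$$\mathbb P(|z_j(x)|\ge1/4)\le\frac{16R^2}{d-M}.$$

There are at most $nKT+1$ query and output points. Take $d\ge M+128R^2M(nKT+1)$. With probability at least $7/8$, every point chosen at level $a$ then has $z(x)\in\Omega_a$.

The original and modified losses agree on the open set $\Omega_a$, so their gradients agree there. On this event, the two runs coincide. Markov's inequality gives $\mathbb P(\lambda_T\ge M)\le1/4$. Hence $|z_M(\hat x)|<1/4$ with probability at least $5/8$, and Lemma 3 applies. ∎

A probability of at least $1/2$ already gives $\mathbb E\|\nabla f(\hat x)\|>\epsilon$. Averaging then provides a fixed $V$ with the same property.

### Step 3: Part (a)

Give every client the sample loss

$$\mathcal S\Big[\Gamma+\Big(\frac\xi\pi-1\Big)\sum_jH_j\Big],\qquad\xi\sim\text{Bernoulli}(\pi),\qquad\pi=\min\Big\{1,\frac{16C_0^2\epsilon^2}{\sigma^2}\Big\}.\tag{14}$$

Its mean is $f$. By (13), its gradient variance is at most $16C_0^2\epsilon^2(1-\pi)/\pi\le\sigma^2$.

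Call $\xi=1$ a *success*. By (P), a success requires a level increase of at most one, and a failure requires none.

Use full participation, and let every level equal the total number of successes so far. Then $\mathbb E\lambda_T=\pi nKT$. This is at most $M/4$ when $T\le cA/n$.

### Step 4: Part (b)

Use the losses (14) again. The hypothesis $A\ge C2^pB$ implies $\pi<1$. Put $\nu=K\pi$ and

$$P_*=\Big(\frac{\gamma\tau^p}{128e\nu}\Big)^{\frac1{p+1}}=\tau\Big(\frac A{2048eC_0^2B}\Big)^{\frac1{p+1}}.\tag{15}$$

For large $C$ we have $P_*\ge2\tau$. Let $P=\lfloor P_*\rfloor$, and divide time into windows of $\ell=\lceil P/\gamma\rceil$ rounds. The expected number of successes of one client in a window is $\mu=\nu\ell$. It satisfies

$$e\mu\le\frac{2e\nu P_*}\gamma=\frac1{64}\Big(\frac\tau{P_*}\Big)^p\le2^{-p-6}.\tag{16}$$

**The participation rule.** Client $i$ has a counter $Q^i$, initially zero. Each success increases it by one. At the end of each window, after communication, a positive counter decreases by one.

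- A client with $Q^i=0$ participates.
- A client with $Q^i=k\ge1$ participates in round $t$ exactly when $2^{k-1}P$ divides $t$.

This rule uses only the clock and the client's own samples.

**The delay moment.** Suppose that $Q^i\ge k\ge1$ at a given time. Consider the last window that began with $Q^i=0$. Let $r\ge1$ count the windows from that one through the current one. The counter was decreased at all $r-1$ intervening boundaries. These windows therefore contain at least $k+r-1$ successes.

A union bound and the inequality $s^s/s!\le e^s$ give

$$\mathbb P(Q^i\ge k)\le\sum_{r\ge1}\frac{(r\mu)^{k+r-1}}{(k+r-1)!}\le\sum_{r\ge1}(e\mu)^{k+r-1}\le2(e\mu)^k.\tag{17}$$

If $\tau_t^i>1$, the counter was positive in round $t-1$. If $\tau_t^i>2^{k-1}P$, the client missed the last multiple of $2^{k-1}P$ before round $t$, so its counter was then at least $k+1$. By (16) and (17),

$$
\begin{aligned}
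\mathbb E(\tau_t^i)^p-1&\le\sum_{k\ge1}(2^{k-1}P)^p\cdot2(e\mu)^k\\
&\le4e\mu P^p\le\frac{\tau^p}{16}\le\frac{\tau^p-1}8.
\end{aligned}\tag{18}
$$

Thus Assumption 3 holds. By (15)–(17), a client is absent in a given round with probability $O((B/A)^{p/(p+1)})$, which tends to zero with $\epsilon$.

**The levels.** Let $k(t)$ be the number of integers $k\ge1$ for which $2^{k-1}P$ divides $t$. The server's level $\lambda$ starts at zero. It increases by $k(t)$ at the uploads of each open round, and by one at the end of each window. Client $i$ has level $\lambda+Q^i$.

These levels never decrease, since every decrease of a counter coincides with an increase of $\lambda$. Rule 1 follows from (P). Every participant in round $t$ has $Q^i\le k(t)$, which gives rule 2 for uploads. Rule 2 for downloads follows from $Q^i\ge0$. Finally,

$$\mathbb E\lambda_T\le\frac T\ell+\gamma\sum_{k\ge1}\frac T{2^{k-1}P}\le\frac{3\gamma T}P.$$

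Lemma 4 applies whenever $T\le MP/(12\gamma)$. By (15), this threshold is at least $cB(A/B)^{1/(p+1)}$, which proves (b).

**The pathwise version.** Follow the same rule until its next choice would make it impossible to keep $\frac1{nT}\sum_{t,i}(\tau_t^i)^p\le\tau^p$. From then on, use full participation. Full participation minimizes all later delays, so this process satisfies the bound on every path.

The modified process agrees with the original whenever the original satisfies the bound. By (18) and Markov's inequality, this has probability at least $7/8$. The gradient norm thus still exceeds $2\epsilon$ with probability at least $1/2$.

### Step 5: Part (c)

Split the clients into groups of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Let $H_{\rm o}$ and $H_{\rm e}$ be the sums of $H_j$ over odd and even $j$. Give the two groups the noiseless losses

$$\mathcal S\Big[\Gamma-H_{\rm o}+\frac{n_2}{n_1}H_{\rm e}\Big]\qquad\text{and}\qquad\mathcal S\Big[\Gamma-H_{\rm e}+\frac{n_1}{n_2}H_{\rm o}\Big].$$

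Their average over clients is $f$. By (13), Assumption 2 holds if $\sigma_g\ge4C_0\epsilon$.

Let everybody participate exactly at the multiples of $\lfloor\tau\rfloor$. The server's level $\lambda$ counts the open rounds among these. Assign the first group the smallest even level at least $\lambda$, and the second group the smallest odd level at least $\lambda$.

By (P), no query requires an increase. No client is more than one level above the server, so rule 2 also holds. We have $\mathbb E\lambda_T\le2\gamma T/\tau$, which is at most $M/4$ when $T\le cB$.

### Step 6: Part (d)

Take $d=1$ and $\sigma_g\ge3\epsilon$. Put $k=\lceil9n\epsilon^2/\sigma_g^2\rceil$ and $\phi=k/n\le1$. For a uniform random sign $s$, use the noiseless losses

$$f_i(x)=\frac L2x^2-\frac{3\epsilon s}\phi\,x\,\mathbf 1\{i\le k\}.$$

Then $f'(x)=Lx-3\epsilon s$. The initial gap is $9\epsilon^2/(2L)\le\Delta$, and the squared heterogeneity is at most $9\epsilon^2/\phi\le\sigma_g^2$.

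The first $k$ clients participate only at multiples of $P=\lfloor\tau(2\phi)^{-1/p}\rfloor\ge1$. The others always participate. The delay moment is at most $1+\phi P^p\le\tau^p$.

Suppose that $T\le P/(2\gamma)$. With probability at least $1/2$, none of the first $k$ clients uploads in an open round. On that event, the output is independent of $s$. Averaging over $s$ gives $\mathbb E|f'(\hat x)|\ge3\epsilon/2$.

Since $P\ge(\tau/40)\min\{n,\sigma_g^2/\epsilon^2\}^{1/p}$, this proves (d) and Theorem 2. ∎

*Proof of Corollary 2.* The upper bound is Corollary 1.

In case 1, the second term of (3) grows as $\epsilon^{-2-2/(p+1)}$. It eventually dominates $B$ and $W$, and eventually $A\ge C2^pB$. None of these comparisons involves $n$. Parts (a) and (b) give the lower bound.

In case 2, parts (a) and (c) give $A/n$ and $B$. If $A\ge C2^pB$, part (b) gives the second term. Otherwise that term is $O(B)$. If $\sigma_g^2\le L\Delta$, then $W\le B$. Otherwise $\sigma_g^2\le n\epsilon^2$, and part (d) gives $W$. ∎

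## Appendix C. Proof of Theorem 3

Make two changes to Algorithm 1. First, take $m=\lceil\kappa/\gamma\rceil$. Second, let the server buffer the messages of each job and add them to $g$ only when the job is completed, just before that epoch's step. The server detects completion by counting uploads. Warm-up messages are added as before.

Suppose that $\ell\ge12m\tau$. The first inequality in (4), with $p=1$, gives $\|N-1\|_*^2\le1$. Hence $\|N\|_*\le2$, and (8)–(10) remain valid.

The value credited at the end of job $k$ is used in at most $1+N_{k+1}$ epochs, where $N_{k+1}=0$ if there is no later job. This array has $\|\cdot\|_*$-norm at most $3$. The warm-up value is used in at most $N_1$ epochs. We bound the same three errors as in Appendix A.

*Transmission error.* A completed job has $\gamma U_k\ge\kappa$. By (8) and (9), completed jobs contribute at most

$$\bar\Lambda+3e^{-\kappa/2}\|D\|_*\le\bar\Lambda+\frac{12\epsilon}{\sqrt\ell}+12L\eta.$$

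The warm-up value has error $\Pi_0\|y_1\|$. The argument for (10) bounds both its average expectation and $\bar\Lambda$ by

$$E_0=\sqrt{\frac{18\tau(\sigma_g^2+2L\Delta+\sigma^2/K)}{\gamma T}}.$$

*Stale sampling points.* While the value from job $k$ is in use, its sampling point is within $\eta(N_{k-1}+N_k+N_{k+1})$ of the current model. For the warm-up value, the distance is at most $\eta N_1$. By Cauchy–Schwarz, this part contributes $O(L\eta)$.

*Noise.* Condition on the participation sequence. This fixes all job boundaries and leaves the law of the samples unchanged. The noises in use at any epoch are then martingale differences from distinct clients, with fixed epoch indices. They are orthogonal in $L^2$, so their average has expected norm at most $\bar\sigma/\sqrt n$.

With the same $\eta$ as in Theorem 1, inequality (12) gives

$$\mathbb E\|\nabla f(\hat x)\|=O\Big(\sqrt{\frac{L\Delta}J}+\frac\sigma{\sqrt{nK\ell}}+\frac\epsilon{\sqrt\ell}+E_0\Big).$$

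Choose $J$ to be a sufficiently large constant multiple of $L\Delta/\epsilon^2$. For large $C$, the stated condition on $T$ ensures $\ell\ge12m\tau$ and makes the right side at most $\epsilon$. ∎
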